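# Can Diffusion Models Learn the Inter-Feature Rules They Can See?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models (DMs) often break exact rules between the parts of an image. Han et al. (2025) attribute this to the denoising score matching (DSM) objective, but their proof concerns a network that processes each patch separately. We ask which patches must see which for DSM to respect a rule. We study patches that depend affinely on hidden factors, and the exact DSM minimizer under an arbitrary mask of receptive fields. Our main result classifies all masks. The sampler converges on all such data with Gaussian-smoothed factors if and only if each strongly connected component of the mask consists of a core that sees the whole component and satellites that see only themselves and the core. In that case the samples obey every rule whose patches see one another. For every other mask, there is Gaussian data that the architecture can generate exactly, while the DSM optimum diverges almost surely. Causal windows are thus safe, and two-sided sliding windows are not. We also find the exact power law of the violation and a threshold between one and two hidden factors. Finally, we prove that averaging window predictions restores conformity without knowledge of the rules.

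## 1. Introduction

DMs (Ho et al., 2020; Karras et al., 2022) generate convincing images whose parts can nevertheless disagree, as when a shadow is too long for the height of the sun. Han et al. (2025) document such failures on controlled tasks. They also analyze two patches, $\zeta u$ and $(1-\zeta)v$, whose norms must sum to one. They prove a constant rule-conforming error for a trained two-layer network, and conclude that DSM is incompatible with rule conformity.

In that network, neither patch sees the other. Starting from independent noise, it generates independent patches under any training objective. The analysis therefore leaves open whether the objective or the architecture is responsible. If every patch sees the whole image and capacity is unlimited, DSM recovers the true score. Our question concerns everything in between: *for which patterns of visibility does DSM learn the rules in view?*

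Seeing more does not always help. Each patch learns to repair the rules in its own receptive field, and its repairs can damage the rules that another patch is repairing. We determine exactly when this feedback can be unstable. Our **key contributions** are as follows.

*Through synthetic tasks*, solved by hand in Section 3, we exhibit fast conformity, very slow conformity and divergence at the global optimum of DSM.

*Theoretically*, Section 4 classifies all masks (Theorem 4.3). Every mask outside the safe class fails on data that the same mask can sample exactly, which isolates the objective as the cause. We also determine the rate of violation, its worst case, and the number of hidden factors needed for failure.

*Methodologically*, Section 5 proves that a known way of averaging window denoisers obeys every rule inside a window.

## 2. Related Work

**Rule Learning in DMs.** Han et al. (2025) bound the error of one architecture at a fixed noise level. Wang et al. (2026) study when rules are acquired during training. Levine and Weiss (2026) describe the samples of linear, polynomial and bottleneck denoisers. We treat every pattern of receptive fields and measure violation on the generated sample.

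**Local Denoisers.** The optimal denoiser for a given receptive field appears in Kamb and Ganguli (2025) and Gottwald et al. (2025). Kamb and Ganguli describe its samples on a finite training set, assuming that the sampler converges. Gottwald et al. bound its error for smooth, strongly log-concave graphical models, a class that excludes exact rules. To our knowledge, no necessary and sufficient condition on the receptive fields was known. Our small-noise expansion is a local version of the score decomposition for subspace data (Chen et al., 2023). The averaged denoiser of Section 5 is that of Niedoba et al. (2025).

**Stability of Local Updates.** Solving on overlapping regions and keeping one part of each solution is the idea of restricted additive Schwarz methods (Cai and Sarkis, 1999). With one factor, our dynamics becomes the consensus process of DeGroot (1974). Our classification resembles sign stability (Quirk and Ruppert, 1965), where long feedback loops are also forbidden, although our matrices are constrained by projections instead of signs. The name core–satellite comes from the undirected graphs of Estrada and Benzi (2017).

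## 3. Exploring Visible Rules via Synthetic Tasks

### 3.1. Data, Model and Evaluation Setup

**Definition 3.1 (Multi-patch factor data).** An image $x=(x^{(1)},\dots,x^{(P)})$ has patches
$$x^{(p)}=b_p+B_p\zeta\in\mathbb R^{d_p},$$
with hidden factors $\zeta\in\mathbb R^m$. The data is *regular* if $\zeta=\xi+\gamma g$, where $\xi$ is bounded, $g\sim\mathcal N(0,I)$ is independent of $\xi$, and $\gamma>0$.

Regular data includes Gaussians and arbitrarily slight smoothings of bounded factors. The smoothing acts on the factors, so the rules stay exact.

After a translation we take $b_p=0$. Let $B$ stack the $B_p$, and let $V$ be its range. A *rule* is a vector $\phi\perp V$, and $y$ *obeys* it if $\langle\phi,y\rangle=0$. The *violation* of $y$ is $\mathcal E(y)=\operatorname{dist}(y,V)$. For a set $Q$ of patches, $y_Q$ and $V_Q$ denote restrictions to $Q$.

**Definition 3.2 (Mask).** A *mask* gives each patch $p$ a receptive field $N(p)\ni p$. We say that $p$ *sees* $q$, written $p\to q$, if $q\in N(p)$. A rule is *visible* if all patches in its support see one another.

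The network of Han et al. has $N(p)=\{p\}$. We rescale their noised image $\alpha_tx+\beta_t\epsilon$ to $y=x+\sigma\epsilon$, with $\sigma=\beta_t/\alpha_t$. DSM is then equivalent to minimizing $\mathbb E\|D_\sigma(y)-x\|^2$. Among denoisers whose $p$-th output depends only on $y_{N(p)}$, the minimizer is
$$D^{(p)}_\sigma(y)=\mathbb E\big[x^{(p)}\mid y_{N(p)}\big].\tag{1}$$

**Sampler.** Put $\sigma=\sigma_0e^{-\tau}$ and $\kappa=1+\eta$, with $\eta\ge0$. We sample by
$$dY_\tau=\kappa\big(D_\sigma(Y_\tau)-Y_\tau\big)\,d\tau+\sqrt{2\eta}\,\sigma\,dW_\tau,\qquad\tau\ge0.\tag{2}$$
The choice $\eta=0$ is the probability flow, and $\eta=1$ is continuous-time DDPM. With the unrestricted optimal denoiser, (2) transports the law of $x+\sigma_0\epsilon$ to that of $x+\sigma\epsilon$ (Karras et al., 2022).

We allow any $Y_0$ that has a density and is independent of the Brownian motion $W$. The *DSM sampler* is (2) with the denoiser (1). A denoiser *generates the data exactly* if its sampler, started from the law of $x+\sigma_0\epsilon$, converges almost surely to a limit with the law of $x$.

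**Definition 3.3 (Rule exponent).** Let $\Pi_Q$ be the orthogonal projection onto the rules supported in $Q$. Let $\Pi$ be the projection onto $V^\perp$, and $E_p$ the coordinate projection onto patch $p$. The *rule matrix* is
$$M=\sum_pE_p\Pi_{N(p)}.$$
When $V^\perp\neq\{0\}$, the *rule exponent* $\lambda$ is the least real part of an eigenvalue of $\bar M=\Pi M|_{V^\perp}$.

Since $M$ vanishes on $V$, the matrices $M$ and $\bar M$ have the same nonzero eigenvalues. Theorem 4.1 will show that the violation behaves like $\sigma^{\kappa\lambda}$ whenever $\kappa\lambda<1$.

### 3.2. Synthetic Tasks and Results

**Task A** is the two-patch rule of Han et al. Its exponent is $0$ if neither patch sees the other, $1/2$ if exactly one does, and $1$ if both do.

**Task B** places $P$ copies of a scalar $\zeta$ on a ring, and each patch sees those within distance $r\ge1$. Here $I-M$ is a moving average, so $\lambda\sim\frac{2\pi^2}{3}r(r+1)/P^2$ as $P\to\infty$. Conformity is very slow: $r=1$ and $P=32$ give $\lambda\approx0.013$.

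**Task C** has four scalar patches in a row, each seeing its neighbours:
$$x=(2\zeta_1+4\zeta_2,\ \zeta_1,\ \zeta_2,\ 4\zeta_1+2\zeta_2).$$
The fields of the end patches contain no rule. The middle rows of $M$ are $\frac2{21}(-1,2,4,0)$ and $\frac2{21}(0,4,2,-1)$. When a middle patch moves to repair its rule, it changes the other rule twice as much. The eigenvector $(0,1,-1,0)$ gives $\lambda=-4/21$.

**Task D** uses the mask of Task B, with $\zeta\in\mathbb R^2$ and $B_p=(I+\delta R_p)^{1/2}$. Here $R_p$ is the reflection in the line at angle $p\pi/4$. For small $\delta$ the patches are nearly identical, and the visible rules span all rules. Yet for every $\delta\in(0,1)$ and every $r\ge1$, we have $\lambda<0$ for all large $P$ divisible by four (Appendix B).

## 4. DMs' Success and Failure from a Theoretical Perspective

We first connect the rule exponent to the generated samples. All proofs are in Appendix A.

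**Theorem 4.1 (Rate of violation).** For regular data, the DSM sampler almost surely satisfies, as $\sigma\to0$,
$$\mathcal E(Y_\tau)=\sigma^{\kappa\lambda+o(1)}\quad\text{if }\kappa\lambda<1,\qquad\mathcal E(Y_\tau)\le\sigma^{1-o(1)}\quad\text{otherwise.}$$

The exponent depends on the rules and the mask, and not on the law of the factors. When $\lambda<0$, DDPM diverges with twice the exponent of the deterministic sampler.

To state the classification, call a maximal set of patches with the same receptive field a *group*, and write $N(S)$ for the field of a group $S$. A *component* is a strongly connected component of the relation $\to$. Each group lies in one component.

**Definition 4.2 (Core–satellite mask).** A mask is *core–satellite* if every component $K$ contains a group $C$, its *core*, such that

- $K\subseteq N(C)$, and
- every other group $S\subseteq K$, called a *satellite*, has $N(S)\subseteq S\cup C$.

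**Theorem 4.3 (Classification of masks).**

1. If the mask is core–satellite, then for all regular data the DSM sampler converges almost surely, and its limit obeys every visible rule.
2. For every other mask, there is Gaussian data with $\lambda<0$, so that $\mathcal E(Y_\tau)\to\infty$ almost surely. Another denoiser with the same mask generates this data exactly.

The exact denoiser in part 2 competes in the same minimization as (1), and DSM selects the divergent one. Table 1 applies the theorem to common masks.

**Table 1.** Receptive fields on a sequence of $P$ patches.

| Mask | Converges on all regular data |
|---|---|
| Separate patches, or full attention | Yes |
| Disjoint windows, with or without global tokens | Yes |
| Causal windows, or block-causal attention | Yes |
| Two-sided windows of radius $r\ge1$, with $P\ge2r+2$ | No |
| The whole past and one patch ahead, with $P\ge4$ | No |

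**Corollary 4.4 (Causal windows).** If each patch sees exactly itself and its $r$ predecessors, then on regular data the limit obeys every rule supported on $r+1$ consecutive patches.

In Task D, these causal windows therefore obey all rules. Enlarging them to two-sided windows can only lower the optimal DSM loss, and it makes the sampler diverge.

The rule of Han et al. has a single factor. The next theorem shows that this case is special. Call a mask *rooted* if some patch can be reached from every patch along arrows, and *symmetric* if $p\to q$ implies $q\to p$.

**Theorem 4.5 (One factor versus two).**

1. Let $m=1$, let every $B_p$ be nonzero, and let the mask be rooted. If the data is regular, or the support of $\zeta$ is a compact interval, then $\mathcal E(Y_\tau)\to0$ almost surely.
2. For every connected symmetric mask that is not core–satellite, there is a matrix $B$ with $m=2$ such that the visible rules span $V^\perp$ and $\lambda<0$. For every regular law of $\zeta$, another denoiser with this mask generates the data exactly.
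3. Take $B$ from part 2. Let $\zeta$ be bounded, with a density that is positive and $C^2$ on an open set $\Omega$. Then the DSM sampler converges to a point of $B\Omega$ with probability zero.

By part 1, a single one-way connection makes the samples obey the rule of Han et al. when their factor has interval support. Part 2 and Theorem 4.3 together say that **a symmetric mask learns every visible rule of all regular data if and only if it is core–satellite**. Part 3 shows that bounding the factors does not repair the sampler. For $\zeta$ uniform on an open square $\Omega$, the set $B\Omega$ has probability one under the data and zero under the sampler.

Finally, we determine how negative the exponent can be.

**Theorem 4.6 (Worst exponent).** Let $\rho$ be the spectral radius of the matrix $(\mathbf 1_{p\to q})_{p,q}$. Then $\lambda\ge(1-\sqrt\rho)/2$ for every $B$. If $P\ge2$, the mask is strongly connected, and $N(p)\not\subseteq N(q)$ for all $p\ne q$, then this bound is the infimum of $\lambda$ over $B$.

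For sliding windows of $k$ patches on a ring, with $1<k<P$, the infimum is $(1-\sqrt k)/2$. Wider windows thus have a worse worst case.

## 5. Mitigation Strategy with Window Averaging

### 5.1. Method and Guarantee

The instability arises because patches in the same rule act on different estimates. A remedy is to let a window correct all of its patches together.

Choose a family $\mathcal Q$ of windows that covers the image, each consisting of patches that see one another. Train one DSM denoiser per window and average the predictions, as in Niedoba et al. (2025):
$$\widetilde D^{(p)}_\sigma(y)=\frac1{n_p}\sum_{Q\in\mathcal Q:\,p\in Q}\mathbb E\big[x^{(p)}\mid y_Q\big].\tag{3}$$
Here $n_p$ counts the windows containing $p$. This denoiser respects the mask.

**Theorem 5.1.** Run (2) with the denoiser (3).

1. For regular data, $Y_\tau$ converges almost surely, and its limit obeys every rule supported in a window.
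2. For data with compact convex support, $\operatorname{dist}((Y_\tau)_Q,\operatorname{supp}x_Q)\to0$ almost surely for every $Q\in\mathcal Q$.

Taking all maximal windows enforces every visible rule, for every mask. Part 2 also covers convex inequalities, which can express coarse-grained rules. Unlike the classifier guidance of Han et al., the method needs no description of the rules.

### 5.2. Discussion of Limitations

Our results concern population optima, fixed masks and continuous-time sampling as $\sigma\to0$. The mask is the receptive field of the whole network. The classification is proved for affine rules and regular factors. Obeying the rules does not imply having the correct distribution. The experiments of Han et al. use networks with global attention, so our results address their theoretical explanation and do not account for those experiments.

## 6. Conclusion

DSM can conflict with rule conformity even when the architecture can generate the data exactly. Its sampler converges on all regular factor data precisely for core–satellite masks, and then it obeys every visible rule. For all other masks the optimum can diverge, and for symmetric masks two hidden factors suffice. Averaging window predictions removes the instability. The corresponding classification for nonlinear rules remains open.

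## A. Proofs

### A.1. From the Sampler to the Rule Matrix

Let $\nu_\tau=\sqrt{2\eta}\int_\tau^\infty\sigma_0e^{-s}\,dW_s$. This is a Brownian motion evaluated at time $\eta\sigma^2$. Hence, almost surely, $\nu_\tau=O(e^{-\theta\tau})$ for every $\theta<1$. We fix such a noise path, and constants may depend on it.

The process $Z=Y+\nu$ solves the ordinary differential equation
$$Z'=\kappa\big(D_\sigma(Z-\nu)-Z+\nu\big).\tag{4}$$
All our denoisers are globally Lipschitz, uniformly on bounded time intervals. The flow of (4) is therefore bi-Lipschitz. Given the noise path, $Z_T$ thus has a density for every $T$.

**Lemma A.1.** For regular data and every set $Q$ of patches,
$$\mathbb E[x_Q\mid y_Q]-y_Q=-\Pi_Qy+\sigma^2R_{\sigma,Q}(y),$$
where $\|R_{\sigma,Q}(0)\|$ and the Lipschitz constant of $R_{\sigma,Q}$ are bounded uniformly in $\sigma$.

*Proof.* Put $\Gamma=\gamma^2B_QB_Q^\top+\sigma^2I$. By Tweedie's formula, the left side equals
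$$-\sigma^2\Gamma^{-1}\big(y_Q-B_Q\mathbb E[\xi\mid y_Q]\big).$$
We have $\sigma^2\Gamma^{-1}=\Pi_Q+\sigma^2\Gamma^{-1}(I-\Pi_Q)$. The matrices $\Gamma^{-1}(I-\Pi_Q)$ and $\Gamma^{-1}B_Q$ are uniformly bounded. So are $\mathbb E[\xi\mid y_Q]$ and its Jacobian $\operatorname{Cov}(\xi\mid y_Q)B_Q^\top\Gamma^{-1}$. ∎

For the DSM sampler, (4) now reads
$$Z'=-\kappa MZ+f_\tau(Z),\qquad\|f_\tau(0)\|=O(e^{-\theta\tau})\ \ \forall\theta<1,\qquad\operatorname{Lip}f_\tau=O(e^{-2\tau}).\tag{5}$$

**Lemma A.2.** If (5) holds for a matrix $M$ such that $e^{-\tau M}$ converges as $\tau\to\infty$, then $Y_\tau$ converges to a point of $\ker M$.

*Proof.* Write
$$Z_\tau=e^{-\kappa\tau M}Z_0+\int_0^\tau e^{-\kappa(\tau-s)M}f_s(Z_s)\,ds.$$
The exponentials are bounded, so Gronwall's inequality bounds $Z$. Then $f_s(Z_s)$ is integrable. By dominated convergence, $Z_\tau$ has a limit in the range of $\lim e^{-\tau M}$, which is $\ker M$. ∎

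The next lemma is a classical cone argument (see Coppel, 1965).

**Lemma A.3.** Let $a$ be the largest real part of an eigenvalue of a real matrix $A$. Let $U$ be the spectral subspace of the eigenvalues with real part $a$. Write $w=w_1+w_2$, with $w_1\in U$ and $w_2$ in the complementary spectral subspace. Let $e(\tau)\to0$.

For all sufficiently large $T$, depending only on $A$ and $e$, every $C^1$ function with $\|w'-Aw\|\le e(\tau)\|w\|$ on $[T,\infty)$ is either

- *fast*: $\|w_2\|=O(\|w_1\|)$ and $\tau^{-1}\log\|w_1\|\to a$, or
- *slow*: $\limsup\tau^{-1}\log\|w\|<a$.

It is fast if $w(T)\in U\setminus\{0\}$.

*Proof.* By Gronwall's inequality, $w$ vanishes everywhere or nowhere. Assume the latter. Choose $\delta>0$ and an inner product making the two subspaces orthogonal, with
$$\langle Aw_1,w_1\rangle\ge(a-\delta)\|w_1\|^2,\qquad\langle Aw_2,w_2\rangle\le(a-4\delta)\|w_2\|^2.$$
Take $T$ so large that $\|w'-Aw\|\le\delta\max(\|w_1\|,\|w_2\|)$.

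Where $\|w_1\|=\|w_2\|$, the logarithmic derivative of $\|w_1\|$ is at least $a-2\delta$, and that of $\|w_2\|$ is at most $a-3\delta$. So $w$ cannot leave the cone $\|w_1\|\ge\|w_2\|$.

If $w$ never enters the cone, then $\|w_2\|'\le(a-3\delta)\|w_2\|$, and $w$ is slow. Inside the cone, $w_1'=Aw_1+o(\|w_1\|)$. For every $\varepsilon>0$, some inner product on $U$ satisfies $|\langle(A-aI)w_1,w_1\rangle|\le\varepsilon\|w_1\|^2$. Hence $w$ is fast. ∎

*Proof of Theorem 4.1.* Fix $\theta\in(0,1)$ and define
$$w=\big(\Pi Z,\ e^{-\tau}(I-\Pi)Z,\ e^{-\theta\tau}\big),\qquad A=\operatorname{diag}(-\kappa\bar M,\,-I,\,-\theta).$$
We have $M=M\Pi$, $\|Z\|\le e^\tau\|w\|$ and $e^{-\theta\tau}\le\|w\|$. Applying (5) with an exponent in $(\theta,1)$ gives $\|w'-Aw\|\le e(\tau)\|w\|$, where $e\to0$ does not depend on the solution. The Lipschitz bound in (5) gives the same inequality for the difference of two such functions $w$.

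If $\kappa\lambda\ge1$, then $a=-\theta$, and Lemma A.3 gives $\|\Pi Z\|\le e^{(-\theta+o(1))\tau}$. Letting $\theta\uparrow1$ proves the second claim.

If $\kappa\lambda<1$, choose $\theta>\kappa\lambda$. Then $a=-\kappa\lambda$, and $U$ lies in the first block $V^\perp$. For a fast solution, $\|\Pi Z\|$ is eventually comparable to $\|w_1\|$. Since $\nu=O(e^{-\theta\tau})$, this gives $\mathcal E(Y_\tau)=\sigma^{\kappa\lambda+o(1)}$.

It remains to exclude slow solutions. If two states at a large time $T$ differ by a nonzero vector of $U$, their difference is fast, so they cannot both be slow. The slow states therefore meet each translate of $U$ at most once. By Fubini's theorem they form a Lebesgue null set, and $Z_T$ has a density. ∎

### A.2. Core–Satellite Masks

*Proof of Theorem 4.3(1).* We show that every solution of $y'=-My$ converges exponentially fast, with a limit satisfying
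$$y_C\in V_C\text{ for each core }C,\qquad y_{N(S)}\in V_{N(S)}\text{ for each satellite }S.\tag{6}$$
Constant solutions then show that all of $\ker M$ satisfies (6). A visible rule is supported in one component, and hence in its core or in the field of a satellite. So Lemma A.2 completes the proof.

Order the components so that each sees only itself and earlier ones. Fix a component $K$ with core $C$, and put $O=N(C)\setminus K$. By induction, $y_O$ converges exponentially fast.

*Coordinates.* For a satellite $S$, put $C_S=N(S)\cap C$. Let $F_S$ be the space of vectors in $V_{N(S)}$ that vanish on $C_S$, viewed as vectors on $S$. There is a linear map $A_S:V_{C_S}\to F_S^\perp$ with
$$V_{N(S)}=\{(z,\,A_Sz+f):z\in V_{C_S},\ f\in F_S\}.$$
Split $y_S=h_S+f_S$ along $F_S^\perp\oplus F_S$, and split $y_C=z+z^\perp$ along $V_C\oplus V_C^\perp$. Set
$$h=(h_S)_S,\qquad f=\big((f_S)_S,\,y_O\big),\qquad Az=(A_Sz_{C_S})_S.$$

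Every vector of $V_{N(C)}$ has $h=Az$. Hence, for some subspace $F_0$ and linear map $G:V_C\to F_0^\perp$,
$$V_{N(C)}=\{(z,\,Az,\,Gz+f_0):z\in V_C,\ f_0\in F_0\}.$$
Let $\Theta$ be the projection onto $F_0^\perp$. Half the squared distance from $(h,f)$ to the fibre of this space over $z$ is
$$\Psi(z,h,f)=\tfrac12\|h-Az\|^2+\tfrac12\|\Theta f-Gz\|^2.$$

*Dynamics.* The core moves toward the $C$-part of the projection of $y_{N(C)}$ onto $V_{N(C)}$. That part minimizes $\frac12\|\hat z-z\|^2+\Psi(\hat z,h,f)$ over $\hat z\in V_C$. Therefore
$$(z^\perp)'=-z^\perp,\qquad z'=-(I+A^\top A+G^\top G)^{-1}\nabla_z\Psi.$$
For a satellite, projecting onto $V_{N(S)}$ gives
$$f_S'=0,\qquad h_S'=-(I+A_SA_S^\top)^{-1}\nabla_{h_S}\Psi+O(\|z^\perp\|).$$
Thus $f$ converges exponentially fast to some $f_\infty$. The pair $\omega=(z,h)$ satisfies $\omega'=-H\nabla_\omega\Psi(\omega,f_\infty)$ up to an exponentially small error, where $H$ is a constant positive definite matrix.

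The nonnegative quadratic $\Psi(\cdot,f_\infty)$ has a minimizer $\omega_*$ and a Hessian $L\succeq0$, so this drift equals $-HL(\omega-\omega_*)$. The matrix $HL$ is similar to $H^{1/2}LH^{1/2}\succeq0$. Diagonalizing it shows that $\omega$ converges exponentially fast to a minimizer. There, $\nabla_h\Psi=h-Az=0$. Together with $z^\perp\to0$, this proves (6). ∎

*Proof of Corollary 4.4.* The components are single patches, so the sampler has a limit $y\in\ker M$. We prove $y_{N(p)}\in V_{N(p)}$ by induction on $p$. The set $N(p)\setminus\{p\}$ is empty or lies in $N(p-1)$. So $y_{N(p)}=v+w$, with $v\in V_{N(p)}$ and $w$ supported on $p$. Then $\|\Pi_{N(p)}y\|^2=\langle w,E_p\Pi_{N(p)}y\rangle=0$. ∎

### A.3. All Other Masks

**Lemma A.4.** A mask that is not core–satellite contains one of the following.

- **(O1)** A directed cycle of length at least two whose patches have distinct fields, none of which contains all the others.
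- **(O2)** Patches $c,p,a$ with $p\to c$, $p\to a$, $N(p)\subsetneq N(c)$ and $N(p)\not\subseteq N(a)$.
- **(O3)** Patches $p\to q\to c$ such that $N(p)$ and $N(q)$ are incomparable proper subsets of $N(c)$.

*Proof.* Suppose that none occurs. Consider a cycle of length at least three with distinct fields. Since (O1) is absent, one of its patches $c$ has a field containing all the others. Let $p\to q\to c$ be the preceding steps of the cycle. Since (O3) is absent, $N(p)$ and $N(q)$ are comparable. If $N(p)\subsetneq N(q)$, then $(c,q,p)$ is an instance of (O2). If $N(q)\subsetneq N(p)$, then $(c,p,q)$ is one. So there is no such cycle.

Draw an arc $S\to S'$ between distinct groups when $N(S)$ meets $S'$. A cycle of groups gives a cycle of patches with distinct fields, so it has length two. Within a component every arc lies on a cycle, and is therefore reciprocated. Its two fields are nested because (O1) is absent.

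In a given component, choose a group $C$ with a maximal field. Any adjacent group $S$ of the component has $N(S)\subsetneq N(C)$ and sees some $c\in C$. Suppose that $a\in N(S)\setminus(S\cup C)$. The absence of (O2) gives $N(S)\subseteq N(a)$, so $a\to c$. Then $S$, the group of $a$, and $C$ form a cycle of length three, a contradiction.

Thus $N(S)\subseteq S\cup C$. The component consists of $C$ and these adjacent groups, and it lies in $N(C)$. So the mask is core–satellite. ∎

The next lemma restricts a rule to chosen observers.

**Lemma A.5.** Assign finitely many coordinates to the patches. Take patches $p_1,\dots,p_k$, called *owners*, and vectors $\phi_j$ supported in $N(p_j)$. Put $J_p=\{j:N(p_j)\subseteq N(p)\}$, and assume that $(\phi_j)_{j\in J_p}$ is linearly independent for each $p$. Let $\Pi_p^0$ be the projection onto its span, and set $M^0=\sum_pE_p\Pi_p^0$.

Then there are Gaussian data sets whose rule matrices converge to $M^0\oplus0$. Each is generated exactly by a denoiser with the given mask.

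*Proof.* For each $j$ and each $q\in N(p_j)$, add a coordinate $(q,j)$ to patch $q$. Give any patch that is still empty one unconstrained coordinate. Let $V^\perp$ be spanned by the vectors
$$\phi_j^\varepsilon=\phi_j+\varepsilon\sum_{q\in N(p_j)}e_{(q,j)}.$$
The new coordinates cannot cancel. So a combination of these rules is supported in $N(p)$ exactly when it uses only indices in $J_p$. By independence, $\Pi_{N(p)}\to\Pi_p^0\oplus0$ as $\varepsilon\to0$.

Rule $j$ expresses the coordinate $(p_j,j)$ as a linear function $\ell_j$ of other coordinates in $N(p_j)$. The coordinates not of the form $(p_j,j)$ are jointly free, and each $\ell_j$ uses only these. Let them be independent standard Gaussians.

Denoise each free coordinate by its own optimal scalar denoiser, and output $\ell_j(y)$ in coordinate $(p_j,j)$. The free coordinates follow their exact reverse process. By Lemma A.2 they converge almost surely, and their limit has the correct law. By (4), each remaining coordinate solves $z'=\kappa(\ell_j(Y)-z)+o(1)$, so it converges to $\ell_j(Y_\infty)$. ∎

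*Proof of Theorem 4.3(2).* By Lemmas A.4 and A.5, Theorem 4.1 and continuity of eigenvalues, it suffices to give each obstruction a matrix $M^0$ with a negative eigenvalue. Only the patches of the obstruction receive initial coordinates.

**(O1).** Give each patch of the cycle $p_1\to\dots\to p_k\to p_1$ one coordinate. Let $p_j$ own
$$\phi_j=e_j-e_{j+1}\quad(j<k),\qquad\phi_k=e_k-te_1.$$
The matrix $L$ with these rows has determinant $1-t$. Each $J_{p_i}$ contains $i$ and is a proper subset of the edges of the cycle. Its vectors are therefore independent for $t$ near one, including $t=1$.

Write $\Pi^0_{p_i}e_i=\sum_{j\in J_{p_i}}H_{ij}\phi_j$, with $H_{ij}=0$ for $j\notin J_{p_i}$. Then $M^0=HL$, and $H$ is continuous in $t$. A nonzero entry $H_{ij}$ with $j\ne i$ requires $N(p_j)\subsetneq N(p_i)$. So $H$ is triangular when the patches are ordered by the size of their fields.

At $t=1$, the edges in $J_{p_i}$ form disjoint directed paths. Suppose that the path containing edge $i$ has $n$ vertices, and that $p_i$ is its $s$-th vertex, so $s<n$. Then $\Pi^0_{p_i}e_i=e_i-\mathbf 1_{\rm path}/n$. Taking the inner product with the indicator of the first $s$ vertices gives $H_{ii}=1-s/n>0$.

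For $t$ slightly above one, all the $\phi_j$ are thus independent and $\det M^0<0$. A real matrix with negative determinant has a negative eigenvalue.

**(O2).** Use one coordinate in each of $c,p,a$. Let $p$ own the rule $x_p-x_c+x_a=0$, and let $c$ own $x_c-3x_a=0$. Then $J_c$ contains both rules, $J_p$ contains only the first, and $J_a$ is empty.

In the order $(c,p,a)$, the common solutions are the multiples of $(3,2,1)$. The rows of $M^0$ are
$$\tfrac1{14}(5,-6,-3),\qquad\tfrac13(-1,1,1),\qquad0.$$
The leading $2\times2$ block has determinant $-1/42$.

**(O3).** Use one coordinate in each of $c,q,p$, and a second coordinate $x_a$ in $q$. Let $q$ own $x_q-x_c=0$, let $p$ own $x_p-x_q+x_a=0$, and let $c$ own $x_c-3x_a=0$. Then $J_c$ contains all three rules, while $J_p$ and $J_q$ contain only the rules of their owners.

In the order $(c,q,p,a)$, the common solutions are the multiples of $(3,3,2,1)$. The rows of $M^0$ are
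$$\tfrac1{23}(14,-9,-6,-3),\qquad\tfrac12(-1,1,0,0),\qquad\tfrac13(0,-1,1,1),\qquad0.$$
The leading $3\times3$ block has determinant $-1/138$.

In the last two cases the final row vanishes, so the negative eigenvalue of the block is an eigenvalue of $M^0$. ∎

### A.4. The Number of Factors

We use the following standard concentration fact.

**Lemma A.6.** If $x$ has compact convex support $\mathcal K$, then $\mathbb E[x\mid x+\sigma\epsilon=y]\to\operatorname{Proj}_{\mathcal K}(y)$ as $\sigma\to0$, uniformly for bounded $y$.

*Proof.* Let $x_*=\operatorname{Proj}_{\mathcal K}(y)$. For $x\in\mathcal K$ and a uniform constant $C$,
$$\|x-x_*\|^2\le\|x-y\|^2-\|x_*-y\|^2\le C\|x-x_*\|.$$
By compactness, balls of radius $s$ centred in $\mathcal K$ have mass at least some $\mu_s>0$. The posterior mass of $\{\|x-x_*\|>\delta\}$ is thus at most $\mu_s^{-1}\exp((Cs-\delta^2)/2\sigma^2)$. Choose $s<\delta^2/C$. ∎

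*Proof of Theorem 4.5(1).* Write $u_p=B_p$. Define the stochastic matrix
$$H_{pq}=\frac{\mathbf 1_{p\to q}\|u_q\|^2}{\sum_{s\in N(p)}\|u_s\|^2}.$$
The mask is rooted, so $H$ has one closed class. Its eigenvalue $1$ is therefore simple, and its other eigenvalues have real part below $1$.

On vectors $(z_pu_p)_p$, the matrix $M$ acts as $I-H$. On their orthogonal complement it is the identity. The space $V$ corresponds to constant $z$. Thus $\lambda>0$, and Theorem 4.1 settles the regular case.

Now let the support of $\zeta$ be a compact interval $\mathcal I$. The denoiser is bounded, so $Z$ is bounded by (4). The part of $Z^{(p)}$ orthogonal to $u_p$ tends to zero. For $z_p=\langle Z^{(p)},u_p\rangle/\|u_p\|^2$, Lemma A.6 gives
$$z_p'=\kappa\big(\operatorname{Proj}_{\mathcal I}((Hz)_p)-z_p\big)+o(1).$$
Each $z_p$ therefore approaches $\mathcal I$, and so does each average $(Hz)_p$. It follows that $z'=-\kappa(I-H)z+o(1)$. Hence $z$ tends to zero modulo constant vectors. ∎

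*Proof of Theorem 4.5(2).* View the mask as an undirected graph. We first show that it contains an induced four-vertex path, four-cycle or *dart*. A dart consists of a path $l_1,a,l_2$, a vertex $w$ not adjacent to that path, and a vertex $c$ adjacent to all four.

A connected graph without the first two has a vertex adjacent to all others (Wolk, 1962). Indeed, suppose that a vertex $v$ of maximum degree has a neighbour $u$ with a neighbour $w\notin N(v)$. Then some $s$ lies in $N(v)\setminus N(u)$, and $s,v,u,w$ induce a path or a cycle.

Now suppose that all three subgraphs are absent, and remove the set $C$ of vertices adjacent to all others. The remainder is empty or disconnected, since otherwise it would contain another such vertex. If one of its components were not a clique, it would contain an induced three-vertex path, giving a dart. So the mask would be core–satellite, a contradiction.

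Each of the three subgraphs has a two-factor model whose rule matrix has a negative eigenvalue.

*Path.* Use Task C.

*Cycle.* Use the data of Task C. The first row of $M$ becomes $\frac1{41}(1,6,0,-2)$, and the last row is its reversal. The space of vectors $(s,t,-t,-s)$ is invariant. On it, $M$ multiplies the functional $s+2t$ by $\frac3{41}-\frac4{21}<0$.

*Dart.* Put $x_c=\zeta_1$, $x_a=\zeta_2$, $x_{l_1}=x_{l_2}=\zeta_1+\zeta_2$ and $x_w=3\zeta_1+5\zeta_2$. The space $\{y_w=0,\ y_{l_1}=y_{l_2}\}$ is invariant. In the coordinates $(y_c,y_a,y_{l_1})$, the rows of $M$ are
$$\tfrac1{47}(19,17,-22),\qquad\tfrac15(2,2,-2),\qquad\tfrac13(-1,-1,1).$$
This matrix is singular, and its principal $2\times2$ minors sum to $-1/235$. Its other two eigenvalues therefore have opposite signs.

Set $B_p=0$ outside the subgraph, which preserves the negative eigenvalue. Then append the two coordinates $\varepsilon\zeta$ to every patch. For a set $Q$ of patches, let $J$ stack $|Q|$ copies of $I_2$. Choose a basis of $\mathbb R^2$ that extends a basis of $\ker B_Q$, and rescale the kernel vectors by $1/\varepsilon$. This shows that the new space $V_Q$ converges to $\operatorname{range}(B_Q)\oplus J\ker B_Q$ as $\varepsilon\to0$.

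The new rule matrix thus converges to a block diagonal matrix with $M$ as one block. So $\lambda<0$ for small $\varepsilon$.

Every patch now determines $\zeta$. By connectedness, the rules on single patches and on edges span $V^\perp$. For exact generation, take a spanning tree. Give the root its own optimal denoiser, and let each patch $p$ with parent $q$ output $B_pB_q^{+}y^{(q)}$. The last paragraph of the proof of Lemma A.5 applies inductively along the tree. ∎

*Proof of Theorem 4.5(3).* Let $\pi$ be the density of $\zeta$. Each $B_Q$ is injective, so the density of $y_Q$ is proportional to
$$e^{-\|\Pi_Qy\|^2/2\sigma^2}\,\pi_\sigma(B_Q^+y_Q),\qquad\pi_\sigma=\pi*\mathcal N\big(0,\sigma^2(B_Q^\top B_Q)^{-1}\big).$$
On compact subsets of $\Omega$, we have $\pi_\sigma\to\pi>0$ in $C^2$. By Tweedie's formula, $B\Omega$ is therefore covered by countably many open balls on each of which the expansion of Lemma A.1 holds for small $\sigma$.

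Fix such a ball and a large integer $T$. If two solutions with the same noise stay in the ball after time $T$, their difference satisfies $w'=-\kappa Mw+O(e^{-2\tau})\|w\|$. Apply Lemma A.3 with $A=-\kappa M$, so that $a=-\kappa\lambda>0$. Since $w$ is bounded, $w(T)\notin U\setminus\{0\}$.

As in the proof of Theorem 4.1, the states at time $T$ that stay in the ball form a null set. A countable union over the balls and $T$ finishes the proof. ∎

### A.5. The Worst Exponent and Window Averaging

*Proof of Theorem 4.6.* We have $2M-I=\sum_pE_p(2\Pi_{N(p)}-I)$, and $2\Pi_{N(p)}-I$ is an isometry on the coordinates of $N(p)$. If $(2M-I)y=\mu y$ with $y\neq0$, then
$$|\mu|^2\|y^{(p)}\|^2\le\sum_{q\in N(p)}\|y^{(q)}\|^2\quad\text{for all }p.$$
Iterating this inequality gives $|\mu|^2\le\rho$, which proves the bound.

For sharpness, give each patch one coordinate. Choose $y>0$ so that $(y_p^2)_p$ is a Perron vector of the mask matrix. Then $\|y_{N(p)}\|=\sqrt\rho\,y_p$. In Lemma A.5, let $p$ own the nonzero vector
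$$\phi_p=e_p-y_{N(p)}/\|y_{N(p)}\|.$$
We have $J_p=\{p\}$, and row $p$ of $2M^0-I$ is $-y_{N(p)}/\|y_{N(p)}\|$. Hence $(2M^0-I)y=-\sqrt\rho\,y$, and Lemma A.5 gives exponents tending to $(1-\sqrt\rho)/2$. ∎

*Proof of Theorem 5.1.* Let $\Lambda=\sum_pn_pE_p$. For regular data, Lemma A.1 gives (5) with the matrix $\Lambda^{-1}\sum_Q\Pi_Q$. This matrix is similar to a positive semidefinite one, and its kernel is $\bigcap_Q\ker\Pi_Q$. Lemma A.2 proves part 1.

For part 2, define the convex $C^1$ function
$$\Phi(y)=\tfrac12\sum_{Q\in\mathcal Q}\operatorname{dist}(y_Q,\operatorname{supp}x_Q)^2.$$
The solution $Z$ is bounded, and Lemma A.6 gives $Z'=-\kappa\Lambda^{-1}\nabla\Phi(Z)+o(1)$. For any $x_*$ in the support of the data, convexity gives $\Phi(Z)\le\|\nabla\Phi(Z)\|\,\|Z-x_*\|$. Hence $\Phi(Z)'\le-c\,\Phi(Z)^2+o(1)$ for some $c>0$, and $\Phi(Z)\to0$. ∎

## B. Details of Task D

Identify $\mathbb R^2$ with $\mathbb C$, so that $B_p^2z=z+\delta i^p\bar z$. In the coordinates $y^{(p)}=B_pz_p$, the equation $My=(1-\mu)y$ for real $\mu$ becomes
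$$\sum_{|j|\le r}B_{p+j}^2z_{p+j}=\mu\sum_{|j|\le r}B_{p+j}^2z_p.$$
Put $\Delta(\omega)=\sum_{|j|\le r}e^{ij\omega}$, $k=2r+1$ and $d=\Delta(\pi/2)\in\{\pm1\}$. Substitute $z_p=ae^{ihp}+b\,i^pe^{-ihp}$, with real $a,b$ and $h=\pm2\pi/P$. For $P>8$ the two characters are distinct, and the equation reduces to
$$\Delta(h)(a+\delta b)=\mu(ka+\delta db),\qquad\Delta(\tfrac\pi2-h)(b+\delta a)=\mu(kb+\delta da).$$
The determinant of this system is
$$\chi(\mu)=\big(\Delta(h)-\mu k\big)\big(\Delta(\tfrac\pi2-h)-\mu k\big)-\delta^2\big(\Delta(h)-\mu d\big)\big(\Delta(\tfrac\pi2-h)-\mu d\big).$$
Since $\Delta(h)=k+O(h^2)$,
$$\chi(1)=\delta^2(k-d)\,\Delta'(\pi/2)\,h+O(h^2).$$
The derivative $\Delta'(\pi/2)=-2(1-3+5-\cdots)$, summed over the odd integers up to $r$, is nonzero. For large $P$, one sign of $h$ therefore gives $\chi(1)<0$. The leading coefficient of $\chi$ is $k^2-\delta^2>0$, so $\chi$ has a root $\mu>1$. Hence $\lambda\le1-\mu<0$. ∎
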